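\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Extreme Value Theorem for Scan Statistics with Shrinking Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the extreme value theorem stated by Duwage and Wu (2026) for scan statistics of a nonhomogeneous Poisson process. After a time transformation, the theorem says that the largest number of uniform sample points in a shrinking window has a Gumbel limit, whether the window moves continuously or along a fine grid.

The proof rests on one inequality for a Poisson process, obtained from a ballot count and a linear differential equation. A single comparison of windows then handles both the fixed sample size and the grid. The normalizing constants are explicit. They differ from those in the original proof, which we show give a degenerate limit.
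\end{abstract}

\section{Introduction}

A scan statistic records the largest number of events seen through a moving window. It is a standard test statistic for local clustering in epidemiology, genetics and other fields \citep{GNW}. Because neighboring windows share most of their points, large counts come in clumps, and any approximation to the null distribution must account for them.

Much is known for uniform samples and homogeneous Poisson processes. \citet{HN} derived exact formulas from generalized ballot problems. \citet{Naus} and \citet{Alm} gave accurate approximations for the Poisson scan statistic, and \citet{Janson} obtained sharp bounds. A standard way to treat clumps is to count an exceedance only when no other has occurred shortly before it \citep{Aldous}. \citet{AGW} combined declumping with the ballot theorem and the Chen--Stein method for coin tossing. \citet{Chan} and \citet{FS} treated more general moving sums at large-deviation thresholds.

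This paper is motivated by recent work of \citet{DW} on detecting copy number variation. Their Theorem~1 states a Gumbel limit for the grid-based and continuous scan statistics of $n$ uniform points. Their argument passes through stationarity, a mixing condition, binomial moderate deviations, an extremal-index theorem and a discretization lemma. It takes for granted that the extremal index is positive. This fails on the grids in question (Remark~\ref{rem:constants}), although the statement of the theorem is correct.

The limit can also be reached by a classical route. One approximates the empirical process by a Brownian bridge \citep{KMT} and applies the extreme value theory of nondifferentiable Gaussian processes \citep{Pickands}. This is the strategy of \citet{BR} for kernel density estimates, of which the window count is a special case. It rests on two deep theorems.

Our contribution is a short, self-contained proof of the full theorem that needs neither of them. The limit law is not new. Nor do we claim the declumping idea, the use of a ballot count, or the exponential approximation for the Poisson scan statistic. The closest earlier work is that of \citet{Alm}, \citet{Janson} and \citet{AGW}, and our two lemmas are a deliberately crude form of that theory. The simplification comes from using the hypothesis $n\omega^2\to0$, where $\omega$ is the window length, in two places. First, it makes a trivial bound on a first-passage density sufficient, so that no estimate for pairs of overlapping windows is needed. Second, it makes the passage from a Poisson process to the grid-based statistic cost only a bounded change in the expected window count.

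Section~2 sets up the problem and proves the theorem. Section~3 compares the proof with the other approaches.

\section{Methodology}

\subsection{Problem formulation}

In the model of \citet{DW}, the null hypothesis $H_0$ says that a case Poisson process on $[0,1]$ has intensity proportional to that of a control process. Condition on the number $n$ of case events (their $n_1$), and apply the true control distribution function to the case locations. Under $H_0$, this produces i.i.d.\ $\mathrm{Unif}(0,1)$ variables $U_1,\dots,U_n$.

Let $\omega=\omega_n\in(0,1)$ be the window length and $\Delta=\Delta_n>0$ the grid spacing. Put
\[
m=\left\lfloor\frac{1-\omega}{\Delta}\right\rfloor+1,
\qquad
C(u)=\sum_{j=1}^n\mathbf 1\{U_j\in[u,u+\omega]\}.
\]
The grid-based and continuous scan statistics are
\[
S_m=\max_{1\le i\le m}C\bigl((i-1)\Delta\bigr),
\qquad
S=\sup_{0\le u\le1-\omega}C(u).
\]

\subsection{An extreme value theorem}

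Let $\Pi$ be a unit-rate Poisson process on $(0,\infty)$ with points $\Gamma_1<\Gamma_2<\cdots$, and let $\Pi(s,t]$ be the number of its points in $(s,t]$. We use two textbook facts. The first is Mecke's formula \citep[Theorem~4.1]{LP}: for measurable $h\ge0$,
\begin{equation}\label{eq:mecke}
E\sum_{s\in\Pi}h(s,\Pi)=\int_0^\infty E\,h(s,\Pi\cup\{s\})\,ds.
\end{equation}
The second is that $(\Gamma_1/\Gamma_{n+1},\dots,\Gamma_n/\Gamma_{n+1})$ is distributed as the order statistics of $U_1,\dots,U_n$ \citep[Section~III.3]{Feller}.

For $w>0$ and $t,T\ge0$, define
\[
X(t)=\Pi(t-w,t],\qquad M(w,T)=\max_{0\le t\le T}X(t).
\]
For an integer $k\ge0$ and $Z\sim\mathrm{Poisson}(w)$, define
\begin{equation}\label{eq:pq}
p=P(Z=k),\qquad q=p\,E\left(1-\frac{Z}{k+1}\right)_+,
\end{equation}
where $y_+=\max(y,0)$. Note that $0\le q\le p$. The first lemma is the classical ballot count.

\begin{lem}\label{lem:ballot}
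For $t\ge2w$, the event
\[
B_t=\{X(t)=k,\ \text{and } X(s)\le k\text{ for all }s\in[t-w,t]\}
\]
has probability $q$.
\end{lem}

\begin{proof}
The counts $X(t)$ and $X(t-w)$ are independent copies of $Z$. Condition on $X(t)=k$ and $X(t-w)=j$. As $r$ runs from $0$ to $w$,
\[
X(t-r)-k=\Pi(t-w-r,t-w]-\Pi(t-r,t]
\]
is a walk from $0$ with $j$ up-steps and $k$ down-steps. The steps occur at independent uniform times, so all $\binom{j+k}{k}$ orders are equally likely. The event $B_t$ says that the walk never visits $1$, which is impossible if $j>k$.

If $j\le k$, reflect the steps that follow the first visit to $1$. This maps the walks that visit $1$ bijectively onto all walks of length $j+k$ with $k+1$ up-steps. Their proportion is therefore $\binom{j+k}{k+1}\big/\binom{j+k}{k}=j/(k+1)$. In both cases $B_t$ has conditional probability $(1-j/(k+1))_+$, and averaging gives $q$.
\end{proof}

\begin{lem}\label{lem:exp}
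If $k\ge w$, then for every $T\ge0$,
\[
\bigl|P\{M(w,T)\le k\}-e^{-qT}\bigr|\le 2wp+2wTp^2.
\]
\end{lem}

\begin{proof}
Let $\tau=\inf\{t:X(t)>k\}$ and $R(t)=P(\tau>t)=P\{M(w,t)\le k\}$. When finite, $\tau$ is a point of $\Pi$. A new point inserted at $s$ becomes the first-passage time exactly when the original process has $\tau>s$ and $X(s)=k$. Hence \eqref{eq:mecke}, with $h=\mathbf 1\{\tau=s\le t\}$, gives
\[
1-R(t)=\int_0^tf(s)\,ds,\qquad f(s)=P\{\tau>s,\ X(s)=k\}.
\]
The count $X(s)$ is Poisson with mean at most $w\le k$, and $y^ke^{-y}$ increases on $[0,k]$. Thus $f\le p$, so $\tau$ falls in any given interval of length $\ell$ with probability at most $\ell p$.

Let $t\ge2w$. The event $B_t$ depends only on the points in $(t-2w,t]$, so it is independent of $\{\tau>t-2w\}$. By Lemma~\ref{lem:ballot} and the definition of $B_t$,
\[
qR(t-2w)=P(B_t,\ \tau>t-2w),\qquad f(t)=P(B_t,\ \tau>t-w).
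\]
Since $X(t)$ is independent of the points in $(0,t-w]$, subtraction gives
\[
0\le qR(t-2w)-f(t)\le P\{X(t)=k\}\,P(t-2w<\tau\le t-w)\le wp^2.
\]
We also have
\[
0\le qR(t-2w)-qR(t)=q\,P(t-2w<\tau\le t)\le2wp^2.
\]
Therefore $|qR(t)-f(t)|\le2wp^2$ for $t\ge2w$. For $t<2w$ we use $|qR(t)-f(t)|\le p$, which holds because both terms lie in $[0,p]$. Integrating the derivative of the absolutely continuous function $e^{qt}R(t)$ now yields
\[
\bigl|R(T)-e^{-qT}\bigr|
=\left|\int_0^Te^{-q(T-t)}\{qR(t)-f(t)\}\,dt\right|
\le2wp+2wTp^2.\qedhere
\]
\end{proof}

The next result is Theorem~1 of \citet{DW}, with the same hypotheses and with the constants made explicit.

\begin{theorem}\label{thm:main}
Let $U_1,\dots,U_n$ be i.i.d.\ $\mathrm{Unif}(0,1)$, and suppose that
\[
\omega\to0,\qquad n\omega\to\infty,\qquad n\omega^2\to0,\qquad
n^2\Delta\to0,\qquad \log m=o\bigl((n\omega)^{1/3}\bigr).
\]
Put $\mu=n\omega$, $L=\log(1/\omega)$, and
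\[
a_n=\sqrt{\frac{\mu}{2L}},\qquad
b_n=\mu+a_n\left(2L+\frac12\log\frac L\pi\right).
\]
Then, for every $x\in\mathbb R$,
\[
\lim_{n\to\infty}P\left(\frac{S_m-b_n}{a_n}\le x\right)
=\lim_{n\to\infty}P\left(\frac{S-b_n}{a_n}\le x\right)
=\exp(-e^{-x}).
\]
That is, both limits equal $[G(x)]^\theta$, where $G$ is the Gumbel distribution function and $\theta=1$.
\end{theorem}

\begin{proof}
For large $n$ we have $m>(1-\omega)/\Delta\ge n^2\ge\omega^{-2}$, so $\log m\ge2L$. The hypotheses therefore imply
\begin{equation}\label{eq:used}
n\omega^2\to0,\qquad L^3/\mu\to0,\qquad n\Delta\to0.
\end{equation}
In particular, $L$, $\mu$ and $a_n$ tend to infinity. Fix $x$ and let $k=\lfloor b_n+a_nx\rfloor$.

\medskip
\emph{Step 1: the Poisson process.} We claim that for any deterministic sequences $w=\mu+O(1)$ and $T\sim n$,
\begin{equation}\label{eq:poisson}
P\{M(w,T)\le k\}\to\exp(-e^{-x}).
\end{equation}
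By the choice of $k$,
\[
k-w=a_n\left(2L+\tfrac12\log(L/\pi)+x+o(1)\right)\sim\sqrt{2\mu L}.
\]
Thus $k\ge w$ for large $n$, and $k\sim\mu$. Since $L^3/\mu\to0$, a Taylor expansion gives
\[
k\log\frac kw-(k-w)=\frac{(k-w)^2}{2w}+O\left(\frac{(k-w)^3}{w^2}\right)
=L+\frac12\log\frac L\pi+x+o(1).
\]
By Stirling's formula,
\[
p\sim\frac{e^{k-w-k\log(k/w)}}{\sqrt{2\pi k}}\sim\frac{\omega e^{-x}}{\sqrt{2\mu L}}.
\]
Next, $E(k+1-Z)_+$ differs from $k+1-w$ by at most $E|Z-w|\le\sqrt w=o(k-w)$. Hence \eqref{eq:pq} gives
\[
qT\sim np\,\frac{\sqrt{2\mu L}}{\mu}\to e^{-x}.
\]
Finally, $wp=O(\omega\sqrt\mu)=O(n\omega^2)$ and $wTp^2=O(n\omega^2)$. So the error in Lemma~\ref{lem:exp} tends to zero, and \eqref{eq:poisson} follows.

\medskip
\emph{Step 2: the sample and the grid.} Write $\Gamma=\Gamma_{n+1}$, and realize the ordered sample as $\Gamma_1/\Gamma,\dots,\Gamma_n/\Gamma$. Since $E(\Gamma-n)^2=n+2$, the event
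\[
A=\{|\Gamma-n|<1/\omega\}
\]
satisfies $P(A^c)\le(n+2)\omega^2\to0$. We claim that on $A$, for all large $n$,
\begin{equation}\label{eq:sandwich}
M\bigl(\mu-2,\ n-\omega^{-1}-1\bigr)\le S_m\le S\le M\bigl(\mu+1,\ n+\omega^{-1}\bigr).
\end{equation}
Stretch $[0,1]$ by the factor $\Gamma$. The sample becomes $\Pi\cap(0,\Gamma)$, the window length becomes $\omega\Gamma\in(\mu-1,\mu+1)$, and the grid spacing becomes $\Delta\Gamma\le2n\Delta\le1$. The last two inequalities in \eqref{eq:sandwich} are then immediate.

For the first, let $0\le t\le n-\omega^{-1}-1$, so that $t<\Gamma-1$. The last grid window ends after $\Gamma-1$, so there is a first grid window ending at or after $t$. This window either starts at $0$, or ends before $t+1$ and hence starts before $t-\mu+2$. In both cases it contains all points of $\Pi$ in $(t-\mu+2,t]$, and these are sample points because $t<\Gamma$. This proves \eqref{eq:sandwich}.

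Since $\omega^{-1}=o(n)$, Step~1 applies to both ends of \eqref{eq:sandwich}. As $P(A)\to1$, both $P(S_m\le k)$ and $P(S\le k)$ tend to $\exp(-e^{-x})$. These are the probabilities in the theorem, because $S_m$ and $S$ are integers.
\end{proof}

\begin{remark}[Weaker hypotheses and the unconditional model]
Only \eqref{eq:used} was used. The grid may therefore have any spacing $\Delta=o(1/n)$, with no upper bound on $m$. Also, \eqref{eq:poisson} with $w=\mu$ and $T=n$ gives the same limit for the continuous scan statistic of a Poisson process of rate $n$ on $[0,1]$.
\end{remark}

\begin{remark}[The exponent and the original constants]\label{rem:constants}
Replacing $b_n$ by $b_n-a_n\log\theta$ turns the limit into $[G(x)]^\theta$ for any prescribed $\theta\in(0,1]$. The exponent thus reflects only the centering, and should not be read as an extremal index.

The proof in \citet{DW} uses the constants suited to $m$ independent counts:
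\[
a_n'=\sigma/d,\qquad b_n'=\mu+\sigma d,\qquad\text{where }\sigma^2=\mu(1-\omega)\text{ and }d\sim\sqrt{2\log m}.
\]
Since $\log m\ge2L$, for each fixed $x$ we have $b_n'+a_n'x-\mu\ge(2+o(1))\sqrt{\mu L}$, whereas $b_n-\mu\sim\sqrt{2\mu L}$. Hence $(b_n'+a_n'x-b_n)/a_n\to\infty$, and Theorem~\ref{thm:main} gives
\[
P(S_m\le b_n'+a_n'x)\to1\qquad\text{for every }x\in\mathbb R.
\]
With those constants no $\theta>0$ is possible. Their theorem asserts only that suitable constants exist, so its statement is unaffected.
\end{remark}

\section{Summary and Discussion}

We have proved the Gumbel limit for both scan statistics under the hypotheses of \citet{DW}. The outside ingredients are Mecke's formula, the Poisson representation of uniform order statistics, Stirling's formula and Chebyshev's inequality.

The real difficulty in the theorem is the clumping of large counts. The Gaussian route handles it by strong approximation and Pickands' theorem. Poisson approximation arguments such as that of \citet{FS} handle it by the Chen--Stein theorem, bounds for pairs of overlapping windows and an asymptotic evaluation of the clump rate. Here the rate $q$ is computed exactly by one reflection, and the bound $f\le p$ controls all the remaining dependence. The comparison \eqref{eq:sandwich} then replaces both the multinomial-to-Poisson estimate and the discretization lemma of \citet{DW}.

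Like the original theorem, the result concerns the transformation by the true control distribution function. It does not cover the statistic obtained when that function is estimated from a control sample.

\end{document}
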